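# The Cost of Following Pointers in Virtual Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the VAT model of Jurkiewicz and Mehlhorn, addresses are translated by a tree of arity $K$, and following a pointer in a structure of $n$ nodes may cost $\log_K n$ cache faults. We ask how much of this cost software can avoid. We consider online programs that walk along the two-way links of a bounded-degree structure and modify its nodes. We count cache faults only. We assume pages of $P\ge\max(K,\log n)$ words, and a cache that holds a sufficiently large constant number of translation paths but at most $n^\theta$ words, for a constant $\theta<1$.

For programs that do not change links, the optimal amortized cost per step is
$$\Theta\!\left(\log_K n\cdot\frac{\log(1+\log_P n)}{\log P}\right).$$
Every such program can be simulated within this bound. For one of them, no error-free online algorithm does better, however it encodes its data. In the external memory model, the corresponding bound is $\Theta(\min\{1,\log n/\log^2P\})$. Programs that change links can be simulated with a further factor $O(\log\log n)$ in expectation. We also show that the VAT complexity of an online problem can be quadratic in the sum of its external memory complexities over all block sizes.

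## 1 Introduction

A cost model has two uses. It explains the running times of the programs we have, and it tells us how much better any program could be. For the EM (external memory) model [1], both uses are well developed. For the VAT (virtual address translation) model, much less is known about the second.

Jurkiewicz and Mehlhorn [10] introduced the VAT model after observing that random scans, binary searches, and heapsort are slower than the RAM model predicts, by a factor that grows logarithmically. They traced this factor to the tree that translates virtual addresses. They also showed that a better layout sometimes removes most of it. A search in the van Emde Boas layout costs only $O(\log_K n\cdot\log(1+\log_P n))$ faults, where $K$ is the arity of the translation tree and $P$ is the page size.

A static search tree is a favorable case. A linked structure may have no good layout at all, and the program may modify it at every step. On the other hand, an implementation is not bound to any layout. It may move data, keep many copies, delay writes, or use hashing and coding.

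*How much of the translation cost remains if software may do all of this?*

We answer this question for online programs on bounded-degree structures with fixed two-way links. If the links may change, we answer it up to a factor $O(\log\log n)$. Let $d=\log_K n$ and $h=\log_P n$. The table gives the amortized number of faults per step. It assumes $P\ge\max(K,\log n)$ and a cache that holds sufficiently many translation paths but at most $n^\theta$ words; see Section 2.

| | VAT model | EM model |
|---|---|---|
| direct execution | $O(d)$ | $O(1)$ |
| any program with fixed links | $O\big(d\log(1+h)/\log P\big)$ | $O(h/\log P)$ |
| any program with changing links (expected) | $O\big(d\log^2(1+h)/\log P\big)$ | $O\big(h\log(1+h)/\log P\big)$ |
| lower bound for one program with fixed links | $\Omega\big(d\log(1+h)/\log P\big)$ | $\Omega(\min\{1,h/\log P\})$ |

Thus $\log P$ steps of any program with fixed links can be executed for the price of one search in the van Emde Boas layout; see Sections 3 and 4.

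The lower bound concerns a very simple program, which walks through a graph and reports whether it has been at the current node before. The bound holds for every error-free online algorithm with the same outputs; see Section 5. If $P$ is polylogarithmic in $n$, it is $\Omega(\log_K n)$ per step. In this range the logarithmic factor belongs to the problem, and no implementation removes it.

The lower bound does not follow by adding up EM lower bounds for the layers of the translation tree. Their sum can be $O(\sqrt{\log n})$ while the true cost is $\Theta(\log n)$. We prove this, and discuss the limits of our results, in Section 6.

**Related Work:** The lower bounds in [10] concern given programs with given layouts. The general upper bounds of [10] and of Jurkiewicz, Mehlhorn, and Nicholson [11] start from an algorithm that is already efficient in the EM model. Such algorithms are designed problem by problem; see [20] for recent work on graph searching. Demaine et al. [6] discuss Turing machine simulations as a general way to profit from blocks.

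The closest earlier upper bound is due to Nodine, Goodrich, and Vitter [14]. They gain a logarithmic factor for *read-only* walks in bounded-degree graphs by storing neighborhoods redundantly. We take this idea from them. To update the copies, we use a buffer tree [3, 5] in the van Emde Boas layout [17]. Brodal et al. [4] give buffered dictionaries for all block sizes under a tall-cache assumption.

The closest lower bounds are those of Verbin and Zhang [19] and of Iacono and Pătraşcu [9] for buffered dictionaries. They treat a single block size. Our proof builds on Larsen's combination [13] of the chronogram method [7] with cell sampling [15], and on the use of Bloom filters to identify cells, as in [16]. Its new element is to sample many layers of the translation tree together.

## 2 The VAT Machine and the Pointer Machine

The memory of a **VAT machine** consists of pages of $P$ words. The pages are the leaves of a $K$-ary translation tree. They form layer $0$, so a node on layer $j$ has $K^j$ pages below it. An access to a page accesses all nodes on its translation path, from the root down. Only nodes in a cache of $W$ nodes can be accessed, and each insertion into the initially empty cache is a **fault**. In the **EM machine** there is no tree, and the cache holds $W$ pages. Words have $\Theta(\log n)$ bits, and addresses have $O(\log n)$ bits. We count faults and do not charge for computation.

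We use the following result of Sleator and Tarjan [18]. If both caches start empty, then LRU with $2W$ cells incurs at most twice as many faults as any replacement strategy with $W$ cells.

A **linked structure** has $n$ nodes. Each node has $O(1)$ words of contents and $O(1)$ ports. A link joins two ports, and a port has at most one link. A **pointer program** has $O(1)$ registers and $O(1)$ **fingers**, which rest on nodes. In one step, it may

- compute on its registers, read an input word, or write an output word;
- read or write the contents under a finger, or test a port there for a link;
- compare fingers, copy a finger, or move a finger along a link;
- create or delete a link, if both of its nodes carry fingers.

This is a variant of the Kolmogorov–Uspenskii machine [12]. One-way pointers are covered if in-degrees are bounded, and new nodes can be taken from a free list. A program has **fixed links** if it never creates or deletes a link.

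A **simulator** is an algorithm for the VAT or EM machine. It receives the initial structure as an array of nodes and must always produce the same outputs as the program. It is online: it produces each output before it sees any input that the program reads later. Input and output are free.

We use the following notation. Logarithms are binary.

| symbol | meaning |
|---|---|
| $N,\ p,\ k$ | $\log n,\ \log P,\ \log K$ |
| $d=N/k$ | the translation tree has depth $O(d)$ |
| $h=N/p$ | $\log_P n$ |
| $Q$ | $d\log(1+h)$ in the VAT model, $h$ in the EM model |

We assume that $n$ is sufficiently large and that the following order relations hold.

1. $2\le K\le P$ and $P\ge N$.
2. $W\ge c_0d$ for a sufficiently large constant $c_0$. In the EM model, $W\ge c_0$ suffices.
3. $WP\le n^\theta$ for a constant $\theta<1$. For the upper bounds, $P\le n$ suffices.

Constants may depend on $\theta$ and on the constants in the definitions above.

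**Theorem 1.** *Every pointer program with fixed links has a deterministic simulator that executes any $t$ steps with $O(tQ/p+n/\sqrt P)$ faults, in $O(nP^{1/3})$ words of memory.*

**Theorem 2.** *Every pointer program has a randomized simulator that, on every input, executes any $t$ steps with an expected number of $O(tQ\log(1+h)/p+n/\sqrt P)$ faults, in $O(nP^{1/3})$ words of memory.*

**Theorem 3.** *There are a pointer program with fixed links, a structure on $n$ nodes, and a distribution on inputs of $\Theta(n)$ steps with the following property. Every simulator incurs an expected number of $\Omega(nd\log(1+h)/p)$ faults in the VAT model, and $\Omega(n\min\{1,h/p\})$ faults in the EM model. This holds even if the simulator is randomized and may preprocess the structure for free.*

## 3 A Buffered Array

Let $\sigma=\lfloor P^{1/12}\rfloor$. If $\sigma<N^2$, then $p=O(\log N)$. In this case $Q/p$ is $\Omega(d)$ in the VAT model and $\Omega(1)$ in the EM model, and direct execution proves Theorems 1 and 2. In this section and the next, we therefore assume $\sigma\ge N^2$.

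We keep $O(1)$ working pages and their translation paths in the cache, together with the translation path of the last other page accessed. Any page can then be copied with $O(d)$ faults. Binary mergesort sorts a polynomial-size file of $z$ words, whose items fit into pages, with $O((1+z/P)Nd)=O((1+z/P)\sigma)$ faults.

We need an array of $n$ **records** of $\sigma^3$ words each. An **update** is a message of at most $\sigma^3$ words that changes one record according to a fixed rule. A **read** returns a record with all earlier updates applied in order.

**Lemma 4.** *The array can be stored in $O(n\sigma^4)$ words and initialized with $O(n\sigma^5/P)$ faults. An update costs $O(\sigma^5/P)$ faults amortized, and a read costs $O(Q)$ faults.*

*Proof.* Let $b=\lfloor P/(4\sigma^3)\rfloor$. Take the smallest complete $\sigma$-ary tree with at least $n/b$ leaves. It has height $O(h)$ and $O(n\sigma^4/P)$ vertices, and we give each vertex one page. This proves the bounds on space and initialization. A leaf stores $b$ consecutive records. An inner vertex stores a queue of updates for the records below it. Between operations, every queue has fewer than $b$ entries.

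An update is appended to the queue of the root. When a queue has at least $b$ entries, its $b$ oldest entries move to the appropriate children. A leaf applies them. An inner child now has fewer than $2b$ entries and is treated in the same way. Moving $b$ updates costs $O(\sigma d)$ faults, and each update moves $O(h)$ times. The amortized cost is $O(\sigma dh/b)=O(\sigma^5/P)$.

A read starts at the leaf of the record and walks to the root. It meets the pending updates of the record in chronological order and applies them. This costs $O(h)$ faults in the EM model.

For the VAT model, we use the van Emde Boas layout. We cut the tree at half its height and recursively store first the top piece and then the bottom pieces. Addresses decrease along a read, so a read enters each subtree of the translation tree at most once.

Fix a layer $j$ and let $g=\max(1,\lfloor jk/\log\sigma\rfloor)$. Stop the recursion at pieces with at most $g$ levels. Each piece is the whole tree or has at least $g/2$ levels. It occupies at most $2\sigma^{g-1}\le2K^j$ consecutive pages and therefore lies below at most three nodes of layer $j$. Hence a read causes $O(1+h/g)=O(1+N/(p+jk))$ faults on layer $j$. Summing over the $O(d)$ layers gives
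$$O\big(d+h+d\log(1+h)\big)=O(Q),$$
because $1\le h\le d$. ∎

## 4 Simulation of Pointer Programs

A walk from a given node is specified by the sequence of ports through which it leaves its nodes. Choose $R=\Theta(p)$ so that there are at most $\sigma$ port sequences of length at most $R$. We give every node $u$ a record with one **slot** for each such sequence.

### 4.1 Fixed Links

*Proof of Theorem 1.* Let $r=\lfloor R/2\rfloor$. The slot of a walk from $u$ stores the name and the links of the node where the walk ends. If the walk has length at most $r$, the slot also stores the contents of that node. We compute all slots by $R$ rounds of sorting, prolonging the walks by one link per round, and enter them by at most $n\sigma$ updates. This costs $O(n\sigma^6/P)=O(n/\sqrt P)$ faults.

The simulation proceeds in rounds of $r$ steps. At the start of a round, we read the records of the nodes under the fingers. During the round, all fingers stay within distance $r$ of these nodes, so we can execute it in the working pages.

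At the end of the round, consider each node $v$ whose contents have changed. The records that we have read show all links up to distance $2r$, and hence all walks of length at most $r$ from $v$. For each such walk, we send the new contents of $v$ to the record of its last node, into the slot of the reversed walk. Afterwards all records are correct again.

A round uses $O(1)$ reads and $O(r\sigma)$ updates. The cost per step is $O(Q/r+\sigma^6/P)=O(Q/p)$. ∎

### 4.2 Changing Links

If links change, neighborhoods must be rebuilt from what the simulator has seen. A finger that has walked $r$ links since the last read may know a neighborhood whose radius is smaller by $r$. Copies of copies therefore shrink. We give up complete neighborhoods and show that the parts needed later survive.

**Routes.** A link is identified by its two ports and its creation time. Initial links have time zero. A **route** consists of a start node and a sequence of at most $R$ consecutive links. It is **alive** if all its links still exist. A dead route never becomes alive again.

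The **description** of a node consists of its name, contents, and links, $O(h)$ counters that we define below, and a **list** of routes ending at the node. The list has one slot for each port sequence, read backwards from the node. It always contains the route of length zero. A slot in the record of $u$ is empty or holds a route starting at $u$, together with a description of its last node. Such an entry fits into $\sigma^2$ words.

Suppose two different routes compete for one slot of a list or record. Read from their common node, they first differ in two links at the same port of the same node. We keep the route whose link there is younger. *An alive route never loses under this rule.* If the same route is sent to a record again, the new description replaces the old one.

A route is **registered** if it is alive and in the list of its last node.

**Periods and batches.** Let $H=O(h)$ be minimal with $\sigma^{H+3}\ge n$. For $0\le i\le H$, divide the execution into **$i$-periods** of $\sigma^{i+3}$ steps. We maintain files $U_0,\dots,U_{H+1}$ of descriptions. The file $U_{H+1}$ contains all nodes. The file $U_0$ lies in the working pages, and all steps of the program are executed on it.

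At the end of a $0$-period, let $i\le H$ be maximal such that an $i$-period ends. We perform the following **batch**.

1. Merge $U_0,\dots,U_i$ into $U=U_{i+1}$, keeping the newest description of each node. Empty $U_0,\dots,U_i$.
2. Repeat $R$ times: for each existing link between nodes $v,z\in U$, in both directions, prolong all routes of length less than $R$ in the list of $v$ by this link and offer them to the list of $z$.
3. For each $z\in U$ and each route in its list, send the route and the description of $z$ to the record of the start node.

If $i=H$, we restart after step 1. That is, we reset the clock, the creation times, the counters, and the lists, and we initialize the array anew. The simulation begins with such a batch.

Between restarts, a registered route stays registered as long as it is alive. Since routes arise only by prolongation, every prefix of a registered route is registered. Every description that changes is sent out in the next step 3. Thus the following hold after each batch.

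- **(A)** The alive routes in the record of $u$ are exactly the registered routes starting at $u$. Each carries the current description of its last node.
- **(B)** If a registered route ends in $U$, then every continuation of it along existing links inside $U$, of total length at most $R$, is registered.

When the simulator reads a record, it can tell which routes were alive after the last batch. The route of length zero was. A longer route was alive exactly if the route without its last link is an alive entry whose description shows that link. The simulator **obtains** the last nodes of these routes: it adds their descriptions to $U_0$, unless the nodes are already there. A node outside $U_0$ has not changed since the last batch, so all descriptions in $U_0$ are current.

**When to read.** At the start of every $0$-period, we read the records of the nodes under the fingers. All other reads occur immediately after a move of a finger, at the node just reached.

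For a period $I$, call a node **touched** once it has carried a finger in $I$. The touched nodes form a forest $F(I)$. Its roots are the nodes under the fingers at the start of $I$. If a finger moves from $v$ to an untouched node $z$, then $z$ becomes a child of $v$. The link used existed at the start of $I$, because creating a link touches both of its nodes.

Let $L=\lfloor R/2\rfloor$. Declare each move **lucky** independently with probability $\rho=\min(1,\ln(H+1)/L)$. Independently, choose an offset $o$ uniformly from $\{0,\dots,L-1\}$. For $z\in F(I)$, let $e_I(z)=0$ if $z$ is a root or was first touched by a lucky move. Otherwise, let $e_I(z)$ be the value at its parent plus one. The counters in a description store these values for the $H+1$ current periods, together with the period numbers.

We read after a move if it is lucky. We also read if, in one of the current periods $I$, it is the first touch of a node $z$ with $e_I(z)\ge L$ and $e_I(z)\equiv o\pmod L$.

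A node of $F(I)$ is an **anchor** if it is a root or if we read after the move that first touched it. A **run** of $I$ is a downward path in $F(I)$ that starts at an anchor and contains no other anchor. An **extended run** is a run followed by at most one link that existed at the start of $I$.

**Lemma 5.** *Extended runs have at most $R$ links. Each move is followed by a read with probability $O(\log(1+h)/p)$.*

*Proof.* Along a run, $e_I$ increases by one per link. In a run with $2L-1$ links, the last $L$ values would be consecutive and at least $L$, so one of them would give a second anchor. This proves the first claim.

The forests do not depend on our random choices. The event $e_I(z)\ge L$ requires $L$ specific moves to be unlucky, and it is independent of $o$. The probability of a read is therefore at most
$$\rho+\frac{(H+1)(1-\rho)^L}{L}\le\frac{\ln(H+1)+1}{L}.\qquad∎$$

Runs are determined by the input and the random choices, whether or not the simulator succeeds. The next lemma says that they are prepared before they are known.

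**Lemma 6.** *Suppose the simulation has been correct up to the start of a period $I$. Then every extended run of $I$ is registered at the start of $I$.*

*Proof.* Let $I$ be an $i$-period. We use downward induction on $i$. For $i=H$, the preceding batch included all nodes, and the claim follows from (B).

For $i<H$, let $J$ be the $(i+1)$-period containing $I$. If $I$ and $J$ start together, every extended run of $I$ is one of $J$. Otherwise, the batch before $I$ used the set $U=U_{i+1}$ of all nodes obtained so far in $J$. Let $S\subseteq U$ be the set of nodes touched so far in $J$. It includes the roots of $F(I)$. We use two observations.

- A node of $F(I)$ outside $S$ is first touched in $I$ and in $J$ by the same move. It has the same parent link in both forests, and it is an anchor in both or in neither.
- A link that exists at the start of $I$ and has an endpoint outside $S$ already existed at the start of $J$.

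Let $\pi$ be an extended run of $I$. Consider its prefix up to and including its first node in $S$, or all of $\pi$ if there is no such node. This prefix has length zero or, by the observations, is an extended run of $J$. So it was registered at the start of $J$. It is still alive and hence still registered. By (B), it suffices to show that every later node $z$ of $\pi$ lies in $U$.

This is clear for $z\in S$. Otherwise, let $y$ be the last node of $\pi$ in $S$ before $z$. Let $a$ be the nearest anchor at or above $y$ in $F(J)$. Follow $F(J)$ from $a$ to $y$, and then follow $\pi$ from $y$ to $z$. The nodes strictly between $y$ and $z$ lie outside $S$ and are not anchors. By the observations, the resulting route is an extended run of $J$, so it was registered at the start of $J$.

Since $a\in S$, the read that made $a$ an anchor took place before the batch. At that moment, every link of the route led to a node not yet touched in $J$, so none of these links had been deleted. By (A), this read obtained $z$. Hence $z\in U$. ∎

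*Proof of Theorem 2.* We prove correctness by induction on time. Suppose a finger moves from $v$ to a node $z$ that is untouched in the current $0$-period. The run ending at $v$, followed by this link, is an extended run. By Lemma 6 and (A), the node $z$ was obtained when the record of the anchor was read. Thus every step finds its nodes in $U_0$.

There are $O(1)$ reads per step, and each obtains at most $\sigma$ nodes. Hence $U_0$ has $O(\sigma^6)$ words and fits into the working pages. By Lemmas 4 and 5, the expected cost of the reads is $O(Q\log(1+h)/p)$ per step.

Step 2 of a batch consists of $O(R)$ sorts of $O(|U|\sigma^2)$ words. Step 3 consists of at most $|U|\sigma$ updates. After an $i$-period, the merged files contain $O(\sigma^{i+5})$ descriptions in total. This also holds for $i=H$, since $n\le\sigma^{H+3}$. The batch, including a possible restart, therefore costs $O(\sigma^{i+11}/P+\sigma^2)$ faults. We charge them to the $\sigma^{i+3}$ steps of the period. Summed over $i$, a step is charged $O(H\sigma^8/P+1/\sigma)=O(1/p)$ faults.

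The initial batch costs $O(n\sigma^6/P)=O(n/\sqrt P)$. The space is dominated by the array. ∎

## 5 The Lower Bound

### 5.1 Exploring a Graph

We may assume that $n$ is even, by leaving one node unused. Let the structure be a cubic graph whose transition matrix $M$ has all nontrivial eigenvalues at most $\lambda$ in absolute value, for a constant $\lambda<1$. Such graphs exist for all large even $n$ [8]. The next lemma is the standard bound on expander walks [2].

**Lemma 7.** *There is a constant $0<\gamma<1$ with the following property. For any start node and any set $C$ of at most $3n/4$ nodes, the next $a$ nodes of a random walk all lie in $C$ with probability at most $\sqrt n\,2^{-\gamma a}$.*

*Proof.* Let $\Pi$ be the projection onto the coordinates in $C$. Then
$$\|\Pi M\|^2=\|\Pi M^2\Pi\|\le\lambda^2+(1-\lambda^2)\tfrac34=:2^{-2\gamma}.$$
For start node $v$, the probability is $\|(\Pi M)^ae_v\|_1\le\sqrt n\,\|\Pi M\|^a$. ∎

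The program **Explore** has one finger, and initially only its start node is marked. In one **move**, it reads a port number, follows the link, reports the node reached as *new* if it is unmarked, and marks it. A move takes $O(1)$ steps. The input consists of $T=\lfloor n/4\rfloor$ independent, uniformly random port numbers.

Fix a simulator. We allow it $O(P)$ words of registers and an arbitrary initial memory. By averaging, we may fix its random bits. By the result of Sleator and Tarjan, we may assume LRU replacement after doubling $W$. The content of the cache then depends only on the past. Moreover, the number of nodes of a layer that are accessed or cached during an interval is at most $W$ plus the number of faults on this layer in the interval.

If the translation tree has fewer layers than we refer to, we add a path of permanently cached dummy nodes above its root. Let $x_j$ be the expected number of faults on layer $j$, divided by $T$. Let $\delta=(1-\theta)/5$.

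### 5.2 A Trade-Off between the Layers

**Lemma 8.** *There is a constant $\eta>0$ with the following property. Suppose $x_0\le N$. Let $1\le m\le\log N$, and let $j_1>\dots>j_m\ge0$ be layers with $K^{j_1}\le n^\delta$. Then*
$$\sum_{i=1}^m x_{j_i}\left(2^{-i}+\Big(1+\frac pm\Big)\frac{p+j_ik}{N}\right)\ge\eta.$$

The idea is as follows. If the sum is small, a short message lets a decoder run the simulator on a small fraction of all continuations of the walk. By expansion, these continuations still reach most of the graph. The decoder thus learns a large set of nodes that the walk has avoided, and this is more information than the message contains.

*Proof.* Assume that the sum is less than $\eta$, where $\eta<1$ is fixed below. Then $x_{j_i}\le2^m\le N$ for all $i$. We call layer $j_i$ **level $i$**. Every node counts as its own ancestor. Let $\varepsilon=\gamma/8$ and $\ell=\lceil N/\gamma\rceil$. Let $\beta=O(PN)$ be the number of bits needed for the address and the contents of a page.

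**Step 1: Choosing a time and a scale.** Choose integers $t\in[T/2,T-\ell]$ and $s\in[(1-2\delta)N,(1-\delta)N]$ uniformly and independently, and put $u=2^s$. The **history** consists of the first $t$ moves, the **window** of the last $u$ moves of the history, and the **query** of the next $\ell$ moves.

There are at least $T/3$ choices for $t$. Hence an interval of $a$ moves at a fixed offset from $t$ has at most $3ax_j$ faults on layer $j$ in expectation. Note also that
$$n^\delta WP\,N^{O(1)}=o(u).\tag{1}$$

A node of the translation tree is **dirty** if it is accessed in the window. Let $\Lambda_i=K^{j_i}P^5$. A node on level $i$ is **recent** if it is cached at time $t$ or is accessed in the last $\lceil u/\Lambda_i\rceil$ moves of the history. It is **exposed** if it is dirty and not recent. We consider the following counts.

- $D_i$ is the number of dirty nodes on level $i$, and $D_0$ is the number of dirty pages.
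- $A$ is the number of pages that have a recent ancestor.
- $Z_i$ is the number of nodes on level $i$ that are accessed in the query and are not cached at time $t$.
- $Y$ is the number of exposed nodes, on all levels, that are accessed in the query.

For each fixed $s$, we have
$$\mathbb E D_i\le W+3ux_{j_i},\qquad \mathbb E D_0\le W+3uN,\qquad \mathbb E Z_i\le3\ell x_{j_i},$$
$$\mathbb E A\le\sum_i K^{j_i}\big(W+3N(u/\Lambda_i+1)\big)\le mn^\delta(W+3N)+3mNu/P^5.$$
By (1) and $P\ge N$, it follows that $\beta\,\mathbb E[A+P^{-4}D_0]=o(u)$.

To bound $Y$, fix the input and $t$. An exposed node that is accessed in the query is one of those counted by some $Z_i$, and these nodes do not depend on $s$. If such a node was last accessed in move $t-a+1$ of the history, it is exposed only when $a\le2^s<a\Lambda_i$. This holds for at most $1+\log\Lambda_i=O(p+j_ik)$ of the $\Omega(N)$ values of $s$. Therefore
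$$\mathbb E Y=O\Big(\ell\sum_i x_{j_i}\frac{p+j_ik}{N}\Big).$$

Put $q=2^{-3-4p/m}$, so that $q\le1/8$ and $q^m\le P^{-4}$. Define
$$\xi=\frac{Y\log(1/q)+\sum_{i=1}^m2^{-i}Z_i}{\ell}+\frac{\sum_{i=1}^m2^{-i}D_i+\beta(A+P^{-4}D_0)}{u}.$$
Our estimates give $\mathbb E\xi=O(\eta)+o(1)$. Choose $\eta$ so that this is at most $\varepsilon^2/40$. Fix $t$ and $s$ for which the conditional expectation is also at most $\varepsilon^2/40$. Call a pair of a history and a query **good** if $\xi\le\varepsilon^2/20$. At least half of all pairs are good.

**Step 2: Sampling the translation tree.** Every node on every level is **kept** with probability $q$. Every node on level $i$ is hashed uniformly to one of $\lceil\varepsilon u/2^i\rceil$ buckets of that level. All these choices are independent of each other and of the input.

A node on level $i$ is **cut** if it is exposed and not kept, and all its ancestors on levels $1,\dots,i-1$ are exposed and kept. A bucket is **occupied** if it contains a cut node. A node is **blocked** if its bucket is occupied and it is not cached at time $t$. Every cut node is blocked. A query is **resolved** if it accesses no blocked node.

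The **message** consists of

- one bit for every bucket, saying whether it is occupied;
- the addresses and the contents at time $t$ of all dirty pages that have no cut ancestor;
- the registers, the names of the cached nodes, and the position of the walk at time $t$.

The message does not depend on the query. Let $c_i$ be the number of cut nodes on level $i$, let $S$ be the number of pages in the message, and let
$$\Phi=\sum_i4^ic_i+\beta S.$$
If $\Phi\le\varepsilon^2u$, the message has at most $\varepsilon u+\varepsilon^2u+o(u)\le3\varepsilon u$ bits.

**Step 3: Many queries are resolved.** Fix a good pair. Let $\mathcal E$ be the event that all $Y$ exposed nodes accessed in the query are kept. It has probability $q^Y\ge2^{-\varepsilon\ell}$. We condition on $\mathcal E$ and estimate $\Phi$.

On each layer, at most $Yn^\delta\le\ell n^\delta$ nodes have one of these $Y$ nodes as an ancestor. They contribute at most $\ell n^\delta(4^{m+1}+\beta)=o(u)$ to $\Phi$. For all other nodes, the conditioning does not affect the choices at their ancestors. Such a node on level $i$ can be cut only if it is dirty, and then with probability at most $q^{i-1}\le8^{1-i}$.

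Now consider such a dirty page without a recent ancestor. Its ancestors on all $m$ levels are exposed. It enters the message only if all of them are kept, since the highest one not kept would be cut. This has probability $q^m\le P^{-4}$. Hence
$$\mathbb E[\Phi\mid\mathcal E]\le8\sum_i2^{-i}D_i+\beta(A+P^{-4}D_0)+o(u)\le8\xi u+o(u)\le\varepsilon^2u/2.$$
So $\Phi\le\varepsilon^2u$ with conditional probability at least $1/2$.

Fix a choice of kept nodes for which both $\mathcal E$ and $\Phi\le\varepsilon^2u$ hold. Then $c_i\le\varepsilon^2u/4^i$, so at most a fraction $2^{-i}$ of the buckets of level $i$ is occupied. No node accessed in the query is cut. The buckets of the accessed nodes are therefore independent of the set of occupied buckets. Using $1-f\ge4^{-f}$ for $0\le f\le1/2$, we find that the query is resolved with probability at least
$$\prod_i(1-2^{-i})^{Z_i}\ge4^{-\sum_i2^{-i}Z_i}\ge2^{-2\varepsilon\ell}.$$

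Now let the history and the query be random as well. With probability at least $2^{-3\varepsilon\ell-2}$, the message has at most $3\varepsilon u$ bits and the query is resolved. Put $\mu=2^{-3\varepsilon\ell-3}$. By averaging, the following event $\mathcal G$, which depends only on the history and the sampling, has probability at least $\mu$:

> The message has at most $3\varepsilon u$ bits, and at least a fraction $\mu$ of all $3^\ell$ queries is resolved.

**Step 4: Decoding.** The decoder knows the first $t-u$ moves, the assignment of nodes to buckets, and the message. It can tell which nodes are blocked. A page without a blocked ancestor is either in the message or has not changed since move $t-u$, so the decoder knows its contents at time $t$.

The decoder runs the simulator from time $t$ on every query, and abandons a query at the first access to a blocked node. In this way it finds all resolved queries and their outputs. It returns the set $F$ of graph nodes that no resolved query reports as new. The set $F$ contains every node visited in the history.

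Suppose $\mathcal G$ holds. Since
$$\mu>2^{-\gamma\ell/2}\ge\sqrt n\,2^{-\gamma\ell},$$
Lemma 7 shows that the resolved queries together reach more than $3n/4$ nodes. Each of these nodes was visited in the history or is reported as new. Hence $|F|\le n/4+T+1\le3n/4$.

Finally, fix the first $t-u$ moves and the sampling. Each of the at most $2^{3\varepsilon u+1}$ short messages determines at most one set $F$. The event $\mathcal G$ implies that all $u$ moves of the window stay in one of these sets, and that this set has size at most $3n/4$. The window is a random walk, so Lemma 7 and the union bound give
$$\Pr[\mathcal G]\le2^{3\varepsilon u+1}\sqrt n\,2^{-\gamma u}=2^{-\Omega(u)}.$$
This contradicts $\Pr[\mathcal G]\ge\mu=2^{-O(N)}$. ∎

### 5.3 Choosing the Layers

*Proof of Theorem 3.* The proof of Lemma 8 uses only layer $0$ and the layers $j_i$. With $m=1$ and $j_1=0$, it therefore applies to the EM machine. It gives $x_0>N$ or $x_0\big(\tfrac12+(1+p)p/N\big)\ge\eta$. In both cases $x_0=\Omega(\min\{1,h/p\})$.

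For the VAT machine, let $X=\sum_jx_j$. The claimed bound per move is $O(N)$, so we may assume $X\le N$. Let
$$m=\max\big(1,\lfloor\log(\delta N/p)\rfloor\big)=\Theta(\log(1+h)).$$
Then $m\le\log N\le p$ and $p\le N/2^{m-1}$.

For $i<m$, let group $i$ consist of the layers $j$ with $\delta N/2^i<jk\le\delta N/2^{i-1}$. Let group $m$ consist of the layers with $0\le jk\le\delta N/2^{m-1}$. For $i<m$, we have $\delta N/2^i\ge2p\ge2k$. Thus every group $i$, including the last, contains at least $\delta d/2^{i+1}$ layers.

Let $j_i$ be a layer in group $i$ with the smallest $x_j$. Then
$$X\ge\frac{\delta d}{2}\sum_i2^{-i}x_{j_i}.$$
Moreover, $(p+j_ik)/N\le4\cdot2^{-i}$. Lemma 8 yields
$$\eta\le\Big(5+\frac{4p}{m}\Big)\sum_i2^{-i}x_{j_i}\le\frac{9p}{m}\sum_i2^{-i}x_{j_i}.$$
Together, the two inequalities give $X=\Omega(dm/p)=\Omega(d\log(1+h)/p)$. ∎

## 6 Discussion

### 6.1 The Role of the Page Size

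Theorems 1 and 3 determine when direct execution can be beaten for all programs with fixed links. In the VAT model, a cost of $o(\log_K n)$ per step is possible exactly if $\log P=\omega(\log\log n)$. In the EM model, a cost of $o(1)$ per step is possible exactly if $\log P=\omega(\sqrt{\log n})$.

### 6.2 The Layers Cannot Be Optimized Separately

Jurkiewicz and Mehlhorn bound the VAT cost of a cache-oblivious algorithm by the sum of its EM costs for the block sizes $P,KP,K^2P,\dots$. One might hope for the same relation between the complexities of a problem, with a different algorithm allowed for each block size. This is false.

**Corollary 9.** *Let $K=2$ and $P=\Theta(\log n)$, subject to the order relations of Section 2. On $\lfloor n/4\rfloor$ moves, the optimal online VAT cost of Explore is $\Theta(\log n)$ per move. The sum of its optimal online EM costs per move, over all block sizes $2^jP\le n$ and with $O(1)$ blocks of cache each, is $O(\sqrt{\log n})$.*

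*Proof.* Here $d=N$ and $\log(1+h)=\Theta(p)$, so the first claim follows from Theorem 3 and direct execution. By Theorem 1 and direct execution, the sum is
$$O\Big(\sum_{j\ge0}\min\{1,N/(p+j)^2\}\Big)=O(\sqrt N).\qquad∎$$

### 6.3 What about Running Time?

Our simulators save faults at the expense of instructions and memory, and their constants are poor. We do not propose them for current hardware. They show how far a lower bound on faults can go. The lower bound remains valid when instructions are charged and memory is restricted.

### 6.4 What about Other Programs?

The upper bounds need bounded degree in both directions. They do not cover address arithmetic, or structures in which unboundedly many pointers lead to one node. The lower bound needs the input to arrive online and the outputs to be free of error. It says nothing about an algorithm that may inspect the whole walk before answering.

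## 7 Conclusions

We have determined the number of faults needed for the online simulation of bounded-degree pointer programs with fixed links, in both the VAT model and the EM model. For programs that change links, a factor $\log(1+\log_P n)$ remains between our bounds. It is constant for $P=n^{\Omega(1)}$ and always $O(\log\log n)$. It arises only in Lemma 5, where one set of reads must serve $H+1$ forests. We leave open whether it can be removed, and whether Theorem 2 has a deterministic counterpart.
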